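# Exact Conditions for Consistent Estimation of Probabilistic Feature Based Grammars

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A feature based grammar is made probabilistic by giving each parse tree a weight that is exponential in a vector of features (Abney [1]). The total weight of the infinitely many trees usually cannot be computed. Chi [4] therefore proposed two estimates that use only the parses of the sentences in the corpus. The maximum-likelihood (ML) type estimate normalizes over all these parses together. The pseudo-likelihood (PL) type estimate, which follows Besag [3] and was applied by Johnson et al. [9], normalizes within each sentence.

Chi proved that both estimates are strongly consistent under entropy conditions. For the ML type estimate, the trees must have finite entropy, or the sentences must if only they are observed ([4], Proposition 18). For the PL type estimate, the conditional entropy of a tree given its sentence must be finite ([4], Proposition 19). These conditions can fail already for critical probabilistic context-free grammars (PCFGs).

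Finite entropy is a classical sufficient condition for maximum likelihood on a countable set (Rao [10], Hannan [7]), and Bahadur [2] showed that some condition is needed. The general theory rests on integrable envelopes (Wald [15]) or on regularity of the information matrix (Fahrmeir and Kaufmann [6]). More recently, other estimates that sum only over observed points have been shown to be efficient (Takenouchi and Kanamori [13], Uehara et al. [14], Takenouchi [12]). Those efficiency results concern models with finite Fisher information, which for a Gibbs distribution implies finite entropy. We know of no earlier result that decides whether Chi's estimates need the entropy conditions.

This article answers that question. After preliminary bounds in §2, we treat the ML type estimate in §3. Under a weak condition on the features, for which a logarithmic moment suffices, we determine exactly which sentence distributions guarantee consistency. For almost sure convergence they are the distributions of finite entropy, whatever the entropy of the trees. For convergence in probability they form an explicit, strictly larger class. We also give finite-sample bounds, and show that all conditions become unnecessary if observations occurring only once are deleted.

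In §4 we show that the unmodified PL type estimate needs no entropy or moment condition at Lebesgue-almost every parameter. There it even obeys the upper law of the iterated logarithm with the constant of a regular model. The exceptional null set cannot be removed, and it can be residual.

## 2 Gibbs Distributions and Two Empirical Quantities

Let $\Omega$ be a countable set of parse trees and $Y(\omega)$ the yield of $\omega$. Each sentence has finitely many parses. Let $f:\Omega\to\mathbf R^N$ be the features. As in [4], nothing else about the grammar is used, so a model is any such triple $(\Omega,Y,f)$ together with a true distribution. For $Y(\omega)=y$, put

$$P_\lambda(\omega|y)=\frac{e^{\lambda\cdot f(\omega)}}{\sum_{Y(\omega')=y}e^{\lambda\cdot f(\omega')}}.$$

The samples $\omega_1,\omega_2,\dots$ are i.i.d. from

$$P(\omega)=\pi(Y(\omega))\,P_{\lambda_0}(\omega|Y(\omega)),\tag{2.1}$$

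where $\pi$ is a strictly positive distribution on the sentences. Write $y_i=Y(\omega_i)$ and $Y_n=\{y_1,\dots,y_n\}$. Let $I_n$ be the empirical distribution of $y_1,\dots,y_n$, and $\bar f$ the average of $f(\omega_1),\dots,f(\omega_n)$.

We use the relative entropy $D(p\|q)=\sum p\log(p/q)$ and the Hellinger distance $h$, with $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Recall that

$$h^2(p,q)\le D(p\|q)\le\sum p^2/q-1.$$

Let $s(y)=-\log\pi(y)$. We consider two conditions on $\pi$:

$$\sum_y\pi(y)s(y)<\infty,\tag{H}$$

$$\lim_{n\to\infty}\int_{\log n}^{n}\pi(s>t)\,dt=0.\tag{T}$$

Clearly (H) implies (T). The converse is false. Let $t_1=1$ and $t_{j+1}=e^{t_j}$, and take groups of $\lceil e^{t_j}\rceil$ equiprobable sentences with total probabilities proportional to $1/(jt_j)$. Group $j$ has $s\sim t_j$ and contributes order $1/j$ to the entropy, so (H) fails. Only boundedly many groups have $\log n<s\le e^n$, and the later ones contribute $O(ne^{-n})$ to the integral, so (T) holds.

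The first empirical quantity is $D_n=D(I_n\|\pi)$. Part (2) below is classical and underlies the proof in [4].

**Proposition 1.**

(1) $ED_n\le\sum_y\pi(y)\log\big(1+1/(n\pi(y))\big)$.

(2) Under (H), $D_n\to0$ with probability 1.

(3) Under (T), $D_n\to0$ in probability.

**Proof.** Write $D_n=n^{-1}\sum_i\log R_i$, where $R_i=I_n(y_i)/\pi(y_i)$. Since $E[R_i|y_i=y]\le1+1/(n\pi(y))$, Jensen's inequality gives (1).

For a finite set $F$ of sentences, the contribution to $D_n$ of the terms with $y_i\in F$ tends to 0 almost surely. The other terms contribute at most $n^{-1}\sum_{y_i\notin F}s(y_i)$, which tends to $\sum_{y\notin F}\pi(y)s(y)$. Enlarging $F$ proves (2).

Jensen's inequality also gives

$$E[\min\{n,\log(1+R_i)\}\,|\,y_i=y]\le\log3+\min\{n,(s(y)-\log n)^+\}.$$

Therefore

$$E\min\Big\{1,\frac1n\sum_{y_i\notin F}\log(1+R_i)\Big\}\le\pi(F^c)\log3+\int_{\log n}^{n+\log n}\pi(s>t)\,dt.$$

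The integrand is nonincreasing, so this integral is at most twice the one in (T). Enlarging $F$ proves (3). □

The second quantity concerns the choice among the parses of a sentence. Put

$$S_n(\lambda)=\sum_{i=1}^n\log P_\lambda(\omega_i|y_i),\qquad G_n=\frac1n\sup_{|\lambda|\le n}\{S_n(\lambda)-S_n(\lambda_0)\}.$$

Let $V$ be the span of the differences $f(\omega)-f(\omega')$ with $Y(\omega)=Y(\omega')$. The function $S_n$ is concave and depends only on the orthogonal projection of $\lambda$ on $V$.

Let $\lfloor f\rfloor$ be $f$ rounded down in each coordinate, and let

$$\xi(\omega)=-\log P\big(\lfloor f\rfloor=\lfloor f(\omega)\rfloor\,\big|\,Y=Y(\omega)\big).$$

Our condition on the features is

$$E\xi<\infty.\tag{R}$$

It holds if the trees have finite conditional entropy given the sentences. It also holds if $E\log(1+|f|)<\infty$, however ambiguous the grammar is. Indeed, the weights

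$$w(k)=\prod_{l=1}^N\frac1{3(1+|k_l|)^2},\qquad k\in\mathbf Z^N,$$

sum to less than 1, so $E\xi\le-E\log w(\lfloor f\rfloor)$.

**Proposition 2.**

(1) In every model, for $n\ge|\lambda_0|$ and $0<\delta<1$, with probability at least $1-\delta$,

$$nG_n\le1+2N\log(4+4Nn^2|\bar f|)+\log(1/\delta).$$

(2) Under (R), with probability 1, $G_n\to0$, maximizers of $S_n$ exist for large $n$, and their projections on $V$ converge to that of $\lambda_0$.

**Proof.** (1) Condition on $y_1,\dots,y_n$, and let $X=n\bar f$. Then

$$S_n(\lambda_0+\theta)-S_n(\lambda_0)=\theta\cdot X-\log Ee^{\theta\cdot X}.$$

Let $\mu$ be the distribution of $K=\lfloor2nNX\rfloor$. If $|\theta|\le2n$, then $\theta\cdot X$ varies by at most 1 while $K$ stays fixed. Hence $nG_n\le1-\log\mu(K)$. The event $\mu(K)<\delta w(K)$ has probability at most $\delta$. Since $1+|K_l|\le2+2Nn^2|\bar f|$, the bound follows.

(2) We use Wald's method [15], with $\xi$ as the envelope. For $|\theta|\le1$, keeping only the parses with the same rounded features as $\omega$ gives

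$$\theta\cdot f(\omega)-\log E[e^{\theta\cdot f}|Y=Y(\omega)]\le\sqrt N+\xi(\omega).$$

Thus for finite $F$, almost surely and uniformly in $|\theta|\le1$,

$$\frac{S_n(\lambda_0+\theta)-S_n(\lambda_0)}n\le-\kappa_F(\theta)+E[(\sqrt N+\xi)\mathbf 1_{Y\notin F}]+o(1),\tag{2.2}$$

where $\kappa_F(\theta)=\sum_{y\in F}\pi(y)D(P_{\lambda_0}(\cdot|y)\|P_{\lambda_0+\theta}(\cdot|y))$.

The function $\kappa_F$ is continuous, increases with $F$, and is positive on $V\setminus\{0\}$ when $F$ is large. The expectation in (2.2) decreases to 0. So for each $r\in(0,1]$, the left side is eventually negative on the sphere of radius $r$ in $V$. By concavity it is then negative outside that sphere, and its maximum over $V$ is attained inside. Applying (2.2) at the maximizer and enlarging $F$ gives $G_n\to0$. □

## 3 Consistency of Maximum-Likelihood (ML) Type Estimation

In this section the true distribution is

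$$P(\omega)=e^{\lambda_0\cdot f(\omega)}/Z(\lambda_0),\qquad Z(\lambda_0)<\infty,\tag{3.1}$$

and $\pi$ is the distribution it induces on sentences. Let $\Omega_n=\{\omega:Y(\omega)\in Y_n\}$. Let $Q_\lambda$ be the distribution on $\Omega_n$ proportional to $e^{\lambda\cdot f}$, and write $Q_\lambda(y)$ for the probability it gives to a sentence. In each of the following cases, $P_n$ denotes $Q_{\hat\lambda_n}$, and any maximizer may be chosen.

**Case One:** The trees are observed, and $\hat\lambda_n$ maximizes $\sum_i\log Q_\lambda(\omega_i)$ over $|\lambda|\le n$. We measure the error by $\Delta_n=D(P_n\|P)$.

**Case Two:** Only the sentences are observed, and $\hat\lambda_n$ maximizes $\sum_i\log Q_\lambda(y_i)$ over $|\lambda|\le n$. We measure the error on sentences, by $\Delta_n=h^2(P_n,\pi)$.

These are the estimates (6.9) and (6.11) of [4], with the ball closed so that a maximizer exists. In both cases $\Delta_n\to0$ implies the pointwise convergence proved there. Let $M_n=1-\pi(Y_n)$ be the probability of the unseen sentences.

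**Proposition 3.** Let $n\ge|\lambda_0|$. In Case One, $M_n\le\Delta_n\le D_n+G_n$. In Case Two, $M_n\le\Delta_n\le4D_n$. The lower bounds hold with $P_n$ replaced by any distribution on $\Omega_n$.

**Proof.** If $Q$ is supported on $\Omega_n$, then $D(Q\|P)\ge-\log P(\Omega_n)\ge M_n$. Also, the unseen sentences contribute exactly $M_n$ to $h^2(Q,\pi)$. This proves the lower bounds.

Put $\hat\theta_n=\hat\lambda_n-\lambda_0$. On $\Omega_n$,

$$\log(P_n/P)=\hat\theta_n\cdot f-\Lambda_n\tag{3.2}$$

for a constant $\Lambda_n$.

In Case One, the segment from $\lambda_0$ to $\hat\lambda_n$ lies in the ball, so the derivative of the objective along it is nonnegative at $\hat\lambda_n$. This says that $\hat\theta_n\cdot E_{P_n}f\le\hat\theta_n\cdot\bar f$. By (3.2),

$$\Delta_n\le\frac1n\sum_{i=1}^n\log\frac{P_n(\omega_i)}{P(\omega_i)}=\sum_{y\in Y_n}I_n(y)\log\frac{P_n(y)}{\pi(y)}+\frac{S_n(\hat\lambda_n)-S_n(\lambda_0)}n\le D_n+G_n.$$

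In Case Two we compare $\hat\lambda_n$ with $\lambda_0$, as in [4]. On sentences, $D(I_n\|P_n)\le D(I_n\|Q_{\lambda_0})\le D_n$. Hence $h(P_n,\pi)\le h(P_n,I_n)+h(I_n,\pi)\le2\sqrt{D_n}$. □

For Zipf's law the upper and lower bounds have the same order.

**Corollary 1.** Suppose the $k$th largest sentence probability lies between two positive multiples of $k^{-\beta}$, where $\beta>1$. In Case One suppose also that $E|f|^\epsilon<\infty$ for some $\epsilon>0$. Then $\Delta_n$ has exact order $n^{-1+1/\beta}$ in probability, and no estimate supported on $\Omega_n$ has error of smaller order.

**Proof.** Splitting the sum in Proposition 1(1) at $k=n^{1/\beta}$ gives $ED_n=O(n^{-1+1/\beta})$. In Case One, Proposition 2(1) gives $G_n=O_P(\log n/n)$. Finally, $E|Y_n|\le\sum_y\min\{1,n\pi(y)\}=O(n^{1/\beta})$, and $M_n$ is at least a constant times $|Y_n|^{1-\beta}$. □

We shall use the following observation. Suppose $f(\Omega)$ lies in no affine hyperplane, and $P_n\to P$ pointwise on $\Omega$ along some sequence of times. Evaluating (3.2) at $N+1$ trees with affinely independent features shows that, along this sequence,

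$$\hat\theta_n\to0,\qquad\Lambda_n\to0.\tag{3.3}$$

The maximizer is then eventually interior, so in Case One the likelihood equation $E_{P_n}f=\bar f$ holds.

We now come to the main result on this estimate.

**Proposition 4.** Let $\pi$ be a strictly positive distribution on a countable set of sentences.

(1) Consider any model (3.1) with sentence distribution $\pi$, and in Case One assume (R). If (H) holds, then $\Delta_n\to0$ with probability 1. If (T) holds, then $\Delta_n\to0$ in probability.

(2) If (H) fails, there is a model (3.1) with sentence distribution $\pi$, three features and one parse per sentence in which, with probability 1, $P_n$ does not converge pointwise to $\pi$.

(3) If (T) fails, there is such a model in which $P_n(y)$ fails to converge in probability to $\pi(y)$ for some $y$.

**Remark.** With one parse per sentence, (R) holds and the two cases coincide. So in both cases (H) and (T) are necessary and sufficient for strong and weak consistency, respectively, over all the models in (1). A particular model may be consistent without them. Finite tree entropy implies (H) and (R), so (1) contains Proposition 18 of [4].

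**Proof.** Part (1) follows from Propositions 1, 2 and 3.

For (2) and (3) we shall choose finite sets of sentences $B_j$, called blocks, and single sentences $u_j$, called guards, all mutually disjoint. We also choose integers $m_j\le n_j$ tending to infinity, and a number $\eta>0$. They will satisfy:

(a) $s\ge4\log n_j$ on $B_j$;

(b) $\sum_j\pi(u_j)s(u_j)<\infty$;

(c) with probability 1, for all large $j$, the guard $u_j$ belongs to $Y_{m_j}$, and $Y_{n_j}$ meets no block or guard of index greater than $j$.

Call a time $n$ *bad* if, for some $j$,

$$m_j\le n\le n_j\quad\text{and}\quad\sum_{y\in B_j}I_n(y)s(y)\ge\eta.$$

*Step 1: a model that cannot converge along bad times.* Identify trees with sentences. Take $\lambda_0=(-1,0,0)$ and

$$f(y)=s(y)\cdot\begin{cases}(1,0,x_j),&y\in B_j,\\(1,-4,4x_j),&y=u_j,\\(1,0,0),&\text{otherwise.}\end{cases}$$

Here the positive numbers $x_j$ increase to infinity so fast that $f_3\le x_j/j$ on all blocks and guards of index below $j$. Then $P=\pi$.

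No affine hyperplane contains $f(\Omega)$. Indeed, $s$ and $x_j$ both tend to infinity along the blocks, so an affine function vanishing there is a multiple of $f_2$. The guards exclude a nonzero multiple.

Let $\gamma=-f_2\ge0$. By (b), $E\gamma<\infty$. Work on the almost sure event that (c) holds and the sample mean $\bar\gamma$ tends to $E\gamma$. Suppose $P_n\to\pi$ pointwise along an infinite sequence of bad times. The corresponding indices $j$ tend to infinity, and (3.3) applies.

Consider $g=f_2+f_3/x_j$. By (c), on $Y_n$,

$$g=s\mathbf 1_{B_j}-\gamma\mathbf 1_{\{u_1,\dots,u_{j-1}\}}+\rho,\qquad0\le\rho\le1/j.$$

The likelihood equation gives $E_{P_n}g=\bar g\ge\eta-\bar\gamma$. By Fatou's lemma,

$$\liminf E_{P_n}[\gamma\mathbf 1_{\{u_1,\dots,u_{j-1}\}}]\ge E\gamma.$$

Consequently

$$\liminf E_{P_n}[s\mathbf 1_{B_j}]\ge\eta.\tag{3.4}$$

The guard prevents this. Write $\hat\theta_n=(a,b,c)$. Since $u_j\in Y_n$ and $P_n(u_j)\le1$, (3.2) gives

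$$s(u_j)(-1+a-4b+4cx_j)\le\Lambda_n.$$

By (3.3), $cx_j\le1/4+o(1)$. Hence, eventually, every $y\in B_j\cap Y_n$ satisfies

$$P_n(y)=\exp\{s(y)(-1+a+cx_j)-\Lambda_n\}\le e^{-s(y)/2}.$$

There are at most $n$ such sentences, and each has $s\ge4\log n$. Therefore $E_{P_n}[s\mathbf 1_{B_j}]\le(4\log n)/n$, contradicting (3.4). So, almost surely, $P_n$ does not converge pointwise to $\pi$ along any infinite sequence of bad times.

*Step 2: the choice when (H) fails.* Let $t_1=100$ and $t_{k+1}=e^{t_k/4}$. Consider the finite sets $A_k=\{t_k\le s<t_{k+1}\}$, and list the nonempty ones as $A_{k_1},A_{k_2},\dots$. For a set $A$ write $H(A)=\sum_{y\in A}\pi(y)s(y)$. Since (H) fails, $\sum H(A_{k_l})$ diverges along some arithmetic progression of indices $l\ge4$ with step 5.

Let $l$ be the $j$th term of this progression, and put $k=k_l$. Each term $\pi(y)s(y)$ is less than 1, so we can choose $B_j\subset A_k$ with

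$$\min\{1,H(A_k)\}\le H(B_j)\le2.$$

Then $\sum_jH(B_j)=\infty$. Choose any $u_j\in A_{k_{l-3}}$, and set $m_j=\lceil\sqrt{t_k}\rceil$, $n_j=\lfloor t_{k+1}\rfloor$ and $\eta=1$.

Property (a) is immediate, and (b) follows from $\sum_kt_ke^{-t_k}<\infty$. For (c), note that $\pi(u_j)\ge e^{-t_{k-2}}=(4\log t_k)^{-4}$. Hence

$$\Pr(u_j\notin Y_{m_j})\le\exp\{-\sqrt{t_k}/(4\log t_k)^4\}.$$

The later blocks and guards lie in distinct sets $A_i$ with $i\ge k+2$, and the one in $A_i$ has probability at most $2/t_i$. So $Y_{n_j}$ meets one of them with probability at most $4t_{k+1}/t_{k+2}$. Both bounds are summable, which proves (c).

Now consider, for each $n$, the event that $y_n\in B_j$ and $m_j\le n\le s(y_n)$ for some $j$. On this event $n$ is bad. These events are independent. For $y\in B_j$, the interval $[m_j,s(y)]$ contains at least $s(y)/2$ integers, so their probabilities sum to at least $\sum_jH(B_j)/2=\infty$. By the second Borel–Cantelli lemma there are almost surely infinitely many bad times. Step 1 gives (2).

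*Step 3: the choice when (T) fails.* For large $n$ and $n'=\lceil4\log n\rceil$,

$$[\log n,n]\subset[4\log n',n']\cup[4\log n,n].$$

So $\int_{4\log n}^n\pi(s>t)\,dt$ does not tend to 0 either. Hence there are $\eta>0$ and infinitely many $n$ with

$$\sum_{s(y)\ge4\log n}\pi(y)\min\{s(y),n\}>2\eta.\tag{3.5}$$

Put $n_0=1$ and proceed inductively. Choose $u_j$ with $s(u_j)$ larger than all values of $s$ on earlier blocks and guards, and so large that

$$\pi(u_j)s(u_j)\le2^{-j},\qquad n_{j-1}\,\pi(s\ge s(u_j))\le2^{-j}.$$

Next choose $m_j=n_j\ge j/\pi(u_j)$ satisfying (3.5). Let $B_j$ be a finite subset of $\{s\ge4\log n_j\}$ on which the sum in (3.5) still exceeds $2\eta$. Then $s>s(u_j)$ on $B_j$, and (a) and (b) hold. The two requirements in (c) fail with probabilities at most $e^{-j}$ and $2^{-j-1}$, so (c) holds too.

Let $X=\sum_{i\le n_j}\min\{s(y_i)/n_j,1\}\mathbf 1_{B_j}(y_i)$. Then $EX\ge2\eta$ and $\operatorname{Var}X\le EX$. By the Paley–Zygmund inequality,

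$$\Pr(n_j\text{ is bad})\ge\Pr(X\ge EX/2)\ge\frac{(EX)^2}{4EX^2}\ge\frac{\eta}{2+4\eta}.$$

If every $P_n(y)$ converged in probability to $\pi(y)$, then along some subsequence of $(n_j)$ there would be almost sure pointwise convergence. But with positive probability infinitely many terms of that subsequence are bad. This contradicts Step 1 and proves (3). □

**Corollary 2.** In Case One, suppose (R) holds and $f(\Omega)$ lies in no affine hyperplane. Then $\hat\lambda_n\to\lambda_0$ with probability 1 under (H), and in probability under (T). □

Both outcomes occur for simple grammars. Take the critical PCFG in which $S\to SS$ has probability $1/2$ and each of $d$ terminal rules has probability $1/(2d)$. This is (3.1) with $f$ the number of leaves and $\lambda_0=-\log(4d)$. Length $k$ has probability of order $k^{-3/2}$, so the tree entropy is infinite, while (R) holds.

If $d=1$, then (H) holds, and Proposition 4 gives consistency on trees. If $d\ge2$, the estimate is inconsistent. Indeed, along a convergent sequence, (3.3) would give every sentence of length $k$ a $P_n$-probability $O((2/3)^k)$, because it has at most $4^k$ parses. As $|Y_n|\le n$, this would force $\bar f=E_{P_n}f=O(\log n)$. But almost surely the longest sentence eventually has more than $n^{3/2}$ leaves.

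All such failures are caused by observations that occur only once. Let $p=P$ in Case One and $p=\pi$ in Case Two. Delete from the corpus every observation (a tree or a sentence, respectively) that occurs exactly once. Let $P_n^*$ be the estimate of $p$ computed from the remaining corpus, still with $|\lambda|\le n$. If nothing remains, let $P_n^*$ be any distribution.

**Proposition 5.** In every model (3.1), and in both cases, $h(P_n^*,p)\to0$ with probability 1. Moreover, for $n\ge\max\{2,|\lambda_0|\}$,

$$Eh^2(P_n^*,p)\le64\sum_x\min\{p(x),1/n\}.$$

**Proof.** Let $c_x$ be the number of occurrences of $x$, and put

$$q(x)=\frac{c_x}n\mathbf 1_{c_x\ge2},\qquad\alpha=\sum_xq(x),\qquad X_n=\sum_x\frac{(q(x)-p(x))^2}{p(x)}.$$

By the Cauchy–Schwarz inequality, $(1-\alpha)^2\le X_n$. If $X_n\le1/4$, then $\alpha\ge1/2$, and the empirical distribution $I^*=q/\alpha$ of the remaining corpus satisfies

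$$D(I^*\|p)\le\frac{X_n-(1-\alpha)^2}{\alpha^2}\le4X_n.$$

Comparison with $\lambda_0$ gives $D(I^*\|P_n^*)\le D(I^*\|p)$. Hence $h^2(P_n^*,p)\le16X_n$. The same bound holds when $X_n>1/4$, since $h^2\le2$.

It remains to bound $X_n$. For every $x$,

$$\frac{(q(x)-p(x))^2}{p(x)}\le\frac{2c_x(c_x-1)}{n(n-1)p(x)}+p(x),\tag{3.6}$$

and the right side has mean $3p(x)$. If $p(x)\ge1/n$, then $|q(x)-c_x/n|\le1/n$ shows that the left side has mean at most $2/n+2/(n^2p(x))\le4/n$. This proves the bound on the expectation.

For finite $F$, the terms of $X_n$ with $x\in F$ tend to 0 almost surely. By (3.6), the others sum to at most $2U_n+p(F^c)$, where $U_n$ is the U-statistic with kernel $\mathbf 1_{x=x'\notin F}/p(x)$. A U-statistic with an integrable kernel converges almost surely to its mean (Hoeffding [8]), which here is $p(F^c)$. Thus $\limsup X_n\le3p(F^c)$. Enlarging $F$ completes the proof. □

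## 4 Consistency of Pseudo-Likelihood (PL) Type Estimation

We return to (2.1), with $\pi$ fixed and arbitrary. The PL estimate $\hat\lambda_n$ maximizes $S_n$ over $\mathbf R^N$, and no observation is deleted. Since only the projection of $\lambda$ on $V$ matters, we assume without loss of generality that $V=\mathbf R^N$.

By Proposition 2, the estimate is consistent wherever (R) holds. However, (R) can fail at every parameter. Let sentence $j$ have $m_j\ge3$ parses, with features equally spaced on a circle of radius $m_j$. For each fixed $\lambda$, every parse has conditional probability $O(m_j^{-1/2})$, and distinct parses have distinct rounded features. So if $\sum_j\pi(j)\log m_j=\infty$, then both (R) and Chi's condition fail everywhere. The next result covers such models as well.

For a finite set $F$ of sentences, let

$$J_F(\lambda)=\sum_{y\in F}\pi(y)\operatorname{Cov}_\lambda(f|y),\qquad W_{n,F}=n(\hat\lambda_n-\lambda_0)^\top J_F(\lambda_0)(\hat\lambda_n-\lambda_0).$$

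Put $W_{n,F}=\infty$ if $S_n$ has no unique maximizer. Once $F$ is large enough, $J_F(\lambda)$ is positive definite for every $\lambda$.

**Proposition 6.** The following hold for every $(\Omega,Y,f)$ and every $\pi$.

(1) For Lebesgue-almost every $\lambda_0$, with probability 1,

$$\limsup_{n\to\infty}\frac{W_{n,F}}{2\log\log n}\le1\quad\text{for every finite }F.$$

(2) If $\lambda_0$ is drawn from any distribution with a density, then for every finite $F$ and $x>0$,

$$\limsup_{n\to\infty}\Pr(W_{n,F}>x)\le\Pr(\chi_N^2>x).$$

**Remark.** The matrices $J_F$ increase to the Fisher information. If it is finite at $\lambda_0$, it may replace $J_F$ in (1). The constant 1 cannot be lowered: for a finite language, with $F$ the whole language, Taylor expansion and the classical law of the iterated logarithm give equality. Making the parameter random in order to obtain an almost-everywhere statement is Doob's device [5]. Sternby [11] applied it to least squares.

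**Proof.** It suffices to treat $F$ for which $J_F$ is positive definite. Fix a positive definite matrix $A$ and a closed cube $U$ such that $J_F(\lambda)-A$ is positive definite on $U$. Write $|v|_A^2=v^\top Av$. Draw $\lambda_0$ uniformly from $U$, and let $\mathcal F_m$ be generated by $\omega_1,\dots,\omega_m$. The density of $\lambda_0$ given $\mathcal F_m$ is proportional to $e^{S_m}$ on $U$.

Call a time $m$ *regular* if

$$\sum_{y\in F}I_m(y)\operatorname{Cov}_\lambda(f|y)\ge A\quad\text{for all }\lambda\in U.$$

This event belongs to $\mathcal F_m$. By compactness of $U$, almost surely all large times are regular. At a regular time the Hessian of $S_m$ is at most $-mA$ on $U$, so $S_m$ has a unique maximizer $\tilde\lambda_m$ in $U$.

Put $\Psi(t)=\Pr(\chi_N^2>t^2)$. We first show that, at a regular time,

$$\Pr\big(\sqrt m\,|\lambda_0-\tilde\lambda_m|_A>t\,\big|\,\mathcal F_m\big)\le\Psi(t).\tag{4.1}$$

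Use polar coordinates $\tilde\lambda_m+rv$, with $\sqrt m|v|_A=1$. On the part of any ray that lies in $U$, the function $S_m(\tilde\lambda_m+rv)+r^2/2$ is concave and has nonpositive derivative at 0. It is therefore nonincreasing. So, given the direction, the density of $r$ is $r^{N-1}e^{-r^2/2}$ times a nonincreasing function. Such a distribution is stochastically smaller than that of $\sqrt{\chi_N^2}$, which proves (4.1).

Summing over the values of a stopping time $\tau\ge n$ that is regular whenever it is finite, we get

$$\Pr\big(\tau<\infty,\ \sqrt n\,|\lambda_0-\tilde\lambda_\tau|_A>t\big)\le\Psi(t).\tag{4.2}$$

We next make the bound uniform in time. Fix $n$ and $t\ge1$, measure distances by $\sqrt n|\cdot|_A$, and restrict to the event that $n$ is regular. Cover the ball of radius $2t$ about $\tilde\lambda_n$ by at most $Ct^N$ Borel sets of diameter at most 1, obtained by translating a fixed cover. Here $C$ depends only on $N$.

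Apply (4.2) to the following stopping times: the time $n$ itself; the first regular $m\ge n$ at which $\tilde\lambda_m$ is outside the ball; and, for each set of the cover, the first regular $m\ge n$ at which $\tilde\lambda_m$ is in that set. Except with probability $(Ct^N+2)\Psi(t)$, the point $\tilde\lambda_\tau$ is within $t$ of $\lambda_0$ for each of these times that is finite.

In that case the second time is infinite, by the triangle inequality. So at every regular $m\ge n$, the point $\tilde\lambda_m$ lies in a set of the cover, and is within 1 of the first point that visited this set. We have proved

$$\Pr\Big(\text{all }m\ge n\text{ are regular},\ \sup_{m\ge n}\sqrt n\,|\lambda_0-\tilde\lambda_m|_A>t+1\Big)\le C't^{2N}e^{-t^2/2},\tag{4.3}$$

with $C'$ depending only on $N$.

Fix $b>1$. Apply (4.3) with $n_k=\lceil b^k\rceil$ and $t_k=\sqrt{2b\log k}$. The bounds are $O((\log k)^Nk^{-b})$, hence summable. Almost surely, for large $k$ and $n_k\le m\le n_{k+1}$,

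$$m|\lambda_0-\tilde\lambda_m|_A^2\le\frac{n_{k+1}}{n_k}(t_k+1)^2.$$

Since $\log\log m\sim\log k$, letting $b$ decrease to 1 gives

$$\limsup_m\frac{m|\lambda_0-\tilde\lambda_m|_A^2}{2\log\log m}\le1.\tag{4.4}$$

In particular, $\tilde\lambda_m$ is eventually interior to $U$. By concavity it is then the unique global maximizer $\hat\lambda_m$.

By Fubini's theorem, for almost every fixed $\lambda_0\in U$, (4.4) holds almost surely with $\hat\lambda_m$ in place of $\tilde\lambda_m$. Take the union of the exceptional sets over the countably many admissible $(F,A,U)$ with rational entries and vertices. For any other $\lambda_0$ and any $\epsilon\in(0,1)$, we can choose such a triple with $\lambda_0\in U$ and $A\ge(1-\epsilon)J_F(\lambda_0)$. This proves (1).

For (2), suppose that also $A\ge(1-\epsilon)J_F$ throughout $U$. For the uniform distribution on $U$, (4.1) and the eventual equality $\tilde\lambda_n=\hat\lambda_n$ give

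$$\limsup_n\Pr(W_{n,F}>x)\le\Pr(\chi_N^2>(1-\epsilon)x).$$

Finite mixtures of uniform distributions on such cubes approximate every density in $L^1$. So the bound holds for every density, and we let $\epsilon\to0$. □

**Corollary 3.** For almost every $\lambda_0$, with probability 1, $|\hat\lambda_n-\lambda_0|=O(\sqrt{\log\log n/n})$, and $P_{\hat\lambda_n}(\omega|y)\to P_{\lambda_0}(\omega|y)$ for every sentence $y$ and each of its parses $\omega$. □

Finally, we show that "almost every" cannot be replaced by "every", and that the logarithmic moment which ensures (R) is the weakest moment that suffices.

**Proposition 7.** Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi(t)=o(t)$ as $t\to\infty$. There are $(\Omega,Y,f)$ with $V=\mathbf R^3$ and a distribution $\pi$ such that $E\varphi(\log(1+|f|))<\infty$ at every parameter, and yet, for all $\lambda_0$ in a dense $G_\delta$ set, $\limsup_n|\hat\lambda_n|=\infty$ with probability 1.

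**Proof.** Let $\|\cdot\|$ be the maximum norm. The sentences are $1,2,\dots$. Their probabilities are proportional to numbers $p_j$ with $p_1=1$ and $p_{j+1}\le2^{-j}p_j$, so that $p_j/2\le\pi(j)\le p_j$.

Sentence 1 has four parses, with features $0,e_1,e_2,e_3$. Once all four have been observed, $S_n$ is strictly concave and tends to $-\infty$ at infinity. So $\hat\lambda_n$ exists and is unique from then on.

Let $z_2,z_3,\dots$ be dense in $\mathbf R^3$, and suppose the sentences before $j$ have been constructed. Let $C_j\ge1$ bound the oscillation of $\log P_\lambda(\omega|Y(\omega))$ on $\|\lambda-z_j\|\le j+1$, for all their parses. With $p_j$ to be chosen below, set

$$\delta=4^{-j},\quad n_j=\lceil2j/p_j\rceil,\quad T=n_jC_j+\log(1/\delta)+4,\quad m=\lceil e^{(j+1)T}\rceil.$$

For $k=1,\dots,m$, let $v_k=(-k^2,m^2k,m^2)$. Give sentence $j$ the following groups of parses.

| Group | Common feature vector | Target probability |
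|---|---|---|
| base | $0$ | $\delta$ |
| main, $k=1,\dots,m$ | $T(e_1+v_k)$ | $(1-2\delta)/m$ each |
| auxiliary, $k=1,\dots,m$ | $(T\log m)v_k$ | $\delta/m$ each |

By rational approximation, choose the sizes of the groups so that their conditional probabilities at $z_j$ are within a factor $e^{\pm\delta}$ of the targets.

On these parses $\log(1+|f|)\le a_j/p_j$, where $a_j$ does not depend on $p_j$. Choose $p_j\le2^{1-j}p_{j-1}$ so small that $p_j\varphi(a_j/p_j)\le2^{-j}$. This ensures the moment condition.

Let $\omega$ belong to main group $k$, and put

$$\ell(\theta)=\log P_{z_j+\theta}(\omega|j)-\log P_{z_j}(\omega|j).$$

Up to an error of at most $\delta$, this equals $T\theta_1+T\theta\cdot v_k-\log M(\theta)$, where $M(\theta)$ is the mean of $e^{\theta\cdot f}$ under the target probabilities. The base group and auxiliary group $k$ give

$$M(\theta)\ge\delta\max\{1,m^{T\theta\cdot v_k-1}\}\ge\delta e^{T\theta\cdot v_k-1}.$$

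Thus $\ell(\theta)\le jT+2+\log(1/\delta)$ whenever $\|\theta\|\le j$.

On the other hand, take $\theta^*=(j+1)(1,2k/m^2,-k^2/m^2)$. Then $\|\theta^*\|=j+1$ and $\theta^*\cdot v_l=-(j+1)(l-k)^2$. Only main group $k$ has $\theta^*\cdot f>0$. So $M(\theta^*)\le1+e^{(j+1)T}/m\le2$, and $\ell(\theta^*)\ge(j+1)T-1$. This exceeds the previous bound by more than $n_jC_j$.

Let $\tau_j$ be the time at which sentence $j$ first occurs. Suppose $\tau_j\le n_j$, no later sentence has occurred by then, and $\omega_{\tau_j}$ is in a main group. The earlier observations change the comparison above by at most $n_jC_j$, so

$$\|\hat\lambda_{\tau_j}-z_j\|>j.$$

Choose an open neighborhood $U_j$ of $z_j$, of radius at most 1, on which the main groups have total conditional probability greater than $1-4\delta$. For $\lambda_0\in U_j$, the three suppositions fail with total probability at most $e^{-j}+2^{1-j}+4^{1-j}$, which is summable.

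The points lying in infinitely many $U_j$ form a dense $G_\delta$ set, by Baire's theorem. For each such $\lambda_0$, the Borel–Cantelli lemma shows that, almost surely, $\|\hat\lambda_{\tau_j}-\lambda_0\|\ge j-1$ for infinitely many $j$. □
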